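\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}_{u,v}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}_{\inf}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\im}{Im}

\title{A Lai--Robbins Theorem for Quantum Heavy-tailed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

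\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotically optimal regret of multi-armed bandits with quantum reward oracles, instance by instance and including the leading constant. It equals $(\sum_a\Delta_a/\cD(P_a,\mu^*)+o(1))\log T$, where $\cD$ is a quantum counterpart of the classical index $\KL$. This holds for rewards with a bounded $(1+v)$-th moment, for rewards that are bounded above and have an unknown heavy lower tail, and for rewards in $[0,1]$. In all three cases $\cD$ is the value of an extremal problem for polynomials. In the last two we solve that problem:
\[
\cD(P,\mu)=\int_0^{\frac1{1-\mu}}\sqrt{\frac1\lambda\Big(\E_P\frac{\mu-X}{1+\lambda(\mu-X)}\Big)_+}\;d\lambda .
\]
The main tool is a converse to the polynomial method for state-preparation oracles that loses nothing in the error exponent. As a consequence, $\cD\ge2\sqrt{\KL}$ always holds, and rare large losses can make the improvement exceed any polynomial.
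\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a learner plays one of $K$ arms in each of $T$ rounds. Arm $a$ has an unknown reward distribution $P_a$, and each play costs the gap $\Delta_a$ between its mean and the best mean $\mu^*$. The classical theory gives the exact cost of learning on each instance \cite{LR,BK}. The optimal regret is
\begin{equation}\label{eq:classical}
\Big(\sum_{a:\Delta_a>0}\frac{\Delta_a}{\KL(P_a,\mu^*)}+o(1)\Big)\log T,
\end{equation}
where $\KL(P,\mu)$ is the infimum of the relative entropy from $P$ to an admissible distribution with mean above $\mu$. This rate is attained for bounded rewards \cite{HT10} and for heavy-tailed rewards \cite{AJK}.

In a quantum bandit, playing an arm means calling a unitary that prepares its reward distribution, or the inverse of that unitary. Wan et al.\ \cite{Wan} obtained regret $O(K\log T)$ for bounded rewards. Wu, Guan, Aggarwal and Wang \cite{WGAW} asked how heavy-tailed bandits behave in this model and how much they gain over classical ones. Assuming a bounded $(1+v)$-th moment, they proved the bound $\tilde O(KT^{\frac{1-v}{1+v}})$. The worst-case rates have since been determined, up to constant factors for bounded rewards or variances \cite{LLL,Hu} and up to logarithmic factors for heavy tails \cite{WTW}.

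These bounds see a distribution only through a known range or moment bound, and they rest on estimators with unspecified constants. They do not say which features of an arm make it hard for a quantum learner, or what that learner gains on a given instance. This leads to the following question.

\medskip
\noindent\textit{What replaces $\KL$ in \eqref{eq:classical} when the learner has quantum reward oracles?}
\medskip

We answer it in the model where one classically chosen arm is queried per round. Our contributions are as follows (see Table~\ref{tab}).
\begin{itemize}
\item We first study the test that a bandit learner needs: it must accept a given distribution and reject a convex set of alternatives with exponentially small error. We show that every error exponent allowed by bounded polynomials is attained by a quantum algorithm (Theorem~\ref{thm:test}). The algorithm does not depend on the size of the oracle's workspace.
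\item We compute this exponent when the alternatives form a half-space, over any finite alphabet (Theorem~\ref{thm:half}).
\item We prove a regret lower bound for all consistent quantum policies and give a policy that matches it, with the same leading constant (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The reward classes covered include the moment class of \cite{WGAW}.
\item We evaluate the constant for rewards that are bounded above, and compare it with the classical constant in every class (Theorem~\ref{thm:value}). In particular, there are arms with $\cD\ge1$ for which $\KL$ is arbitrarily small.
\end{itemize}
For the two-sided moment class our constant is exact, but we have only bounds for it and no closed form. All results are asymptotic in $T$ and count oracle calls only. Proofs are in the appendix.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Setting & Rewards & Type & Regret\\
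\midrule
\cite{BK,HT10,AJK} & Classical & bounded, heavy-tailed & per instance & $(\sum_a\Delta_a/\KL+o(1))\log T$\\
\cite{Wan,LLL} & Quantum & bounded & worst case & $\Theta(K\log(1+T/K))$\\
\cite{Hu} & Quantum & variance $\le\sigma^2$, $\sigma\ge1$ & worst case & $\Theta(K\sigma\log T)$\\
\cite{WGAW} & Quantum & heavy-tailed & worst case & $O(KT^{\frac{1-v}{1+v}}\log T)$\\
\cite{WTW} & Quantum & heavy-tailed & worst case & $\tilde\Theta(K^{\frac{2v}{1+v}}T^{\frac{1-v}{1+v}})$\\
\textbf{This paper} & Quantum & bounded, heavy-tailed & per instance & $(\sum_a\Delta_a/\cD+o(1))\log T$\\
\bottomrule
\end{tabular}
\caption{Regret of multi-armed bandits for large $T$.}\label{tab}
\end{table}

\section{Related Work}

\noindent\textbf{Quantum Mean Estimation and Testing.} Quantum Monte Carlo methods estimate means quadratically faster than sampling \cite{Mon,WGAW}. Kothari and O'Donnell \cite{KO} obtained the optimal order under finite variance using Grover iterations with complex phases, and our test is built from those iterations. Belovs \cite{Bel} showed that the Hellinger distance determines, up to constants, the cost of distinguishing two distributions with constant error.

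\medskip\noindent\textbf{The Polynomial Method.} Acceptance probabilities of quantum algorithms are bounded polynomials \cite{BBCMW}. In one variable, quantum signal processing gives a converse \cite{GSLW}. In many variables the converse fails in general \cite{Amb}, and complete boundedness is the correct condition \cite{ABP}. Our converse concerns a fixed number of outcomes and growing degree, and uses linear combinations of unitaries \cite{CW}. To evaluate the exponent we use a doubly orthogonal basis, as Slepian and Pollak \cite{SP} did for band-limited functions. The basis consists of products of Heine--Stieltjes polynomials \cite[\S6.8]{Sz}. Orthogonality of such products is classical \cite{Vol}, and the limiting zero distributions are studied in \cite{MS}.

\medskip\noindent\textbf{Quantum Bandits.} The closest lower bounds are those of Liu, Li and Lui \cite{LLL} and Hu et al.\ \cite{Hu}. They obtain the factor $\log T$ from a polynomial that is small on an interval of two-point distributions. We take from them the reduction to such a polynomial, including the device of charging its degree to a single arm. The exact constant requires a whole simplex of alternatives. Ng \cite{Ng} treats arms that supply quantum states, measured one copy at a time, and finds that the optimal constant there is the classical one.

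\medskip\noindent\textbf{Classical Heavy-tailed Bandits.} The moment assumption goes back to Bubeck et al.\ \cite{BCL}. Dual formulas for $\KL$ are due to Honda and Takemura \cite{HT10,HT15} for rewards bounded above, and to Agrawal et al.\ \cite{AJG,AJK} for moment classes. Our policy follows the familiar pattern of estimating, verifying and exploiting, as in \cite{GL}.

\section{Preliminaries}

\subsection{Quantum Computation}

All reward distributions are discrete, possibly with infinite support. The reward register has orthonormal basis $\{|y\rangle:y\in\R\}$. An \emph{oracle for $P$} is any unitary $\cO$ on the reward register and a workspace such that
\begin{equation}\label{eq:oracle}
\cO|0\rangle=|\psi\rangle=\sum_y\sqrt{P(y)}\,|y\rangle|\psi_y\rangle ,
\end{equation}
where the $|\psi_y\rangle$ are unknown unit vectors. Apart from allowing infinite support, this is the general oracle of \cite[Eq.~(1)]{WGAW} and \cite{WTW}. Algorithms must work for every such unitary, and our lower bound uses this freedom. A \emph{query} is a call to $\cO$ or $\cO^\dagger$. One query followed by a measurement gives a classical sample.

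We write $\Sigma=\Sigma_n$ for the probability simplex in $\R^n$, $n\ge2$. Interiors and volumes refer to its affine hull. The real polynomials on $\Sigma$ of degree at most $m$ form the space $\cP_m$. We put $\|A\|_S=\sup_S|A|$ and $\|A\|=\|A\|_\Sigma$.

\subsection{Bandits with Heavy-tailed Rewards}

The learner knows that all arms lie in a class $\cM$, which is one of the following.
\begin{itemize}
\item $\cH$: distributions on $\mathcal X=\R$ with $\E|X|^{1+v}\le u$, for given $u>0$ and $v\in(0,1]$.
\item $\cS$: distributions on $\mathcal X=(-\infty,1]$ with a finite moment of some order greater than one. Neither the order nor a bound on the moment is known.
\item $\cB$: distributions on $\mathcal X=[0,1]$.
\end{itemize}
Let $\mu(P)$ be the mean of $P$ and let $\bar\mu$ be the largest mean in the class, so $\bar\mu=u^{1/(1+v)}$ for $\cH$ and $\bar\mu=1$ otherwise. For $\mu<\bar\mu$, the alternatives form the convex set
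\[
\cM_\mu=\{Q\in\cM:\mu(Q)>\mu\},\qquad\text{and}\qquad \KL(P,\mu)=\inf_{Q\in\cM_\mu}\mathrm{KL}(P\|Q).
\]

\noindent\textbf{Quantum Reward Oracle.} An instance consists of oracles $\cO_1,\dots,\cO_K$ for $P_1,\dots,P_K\in\cM$. In each round the learner chooses an arm classically and makes one query to its oracle. Between rounds it may apply any instance-independent operation to its quantum memory. It may know $T$. Our lower bound allows controlled queries, and our policy does not need them.

Let $\mu^*=\max_a\mu(P_a)$ and $\Delta_a=\mu^*-\mu(P_a)$, and let $T_a$ count the rounds in which arm $a$ is chosen. The regret is $\mathcal R_T=\sum_a\Delta_a\E T_a$. A policy is \emph{consistent} if $\mathcal R_T=o(T^c)$ for every instance and every $c>0$.

\section{Quantum Tests for Heavy-tailed Distributions}\label{sec:test}

Before it abandons an arm, a learner must rule out all of $\cM_{\mu^*}$ with error about $1/T$. We first solve this problem for rewards that have been grouped into $n$ cells. Let $\Pi_i$ project onto the rewards in cell $i$, and let $q_i=\|\Pi_i\psi\|^2$, so that $q\in\Sigma$.

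\begin{definition}\label{def:E}
For $p\in\Sigma$ and $\cC\subseteq\Sigma$, let $\cE(p,\cC)$ be the supremum of the $d\ge0$ for which there are $A_m\in\cP_m$, for infinitely many $m$, with
\begin{equation}\label{eq:cert}
\|A_m\|\le1,\qquad |A_m(p)|\ge e^{-o(m)},\qquad \|A_m\|_{\cC}\le e^{-dm}.
\end{equation}
We say that such polynomials \emph{certify} the rate $d$. Extra factors $e^{o(m)}$ in \eqref{eq:cert} do not change $\cE$.
\end{definition}

There are two obstacles to turning \eqref{eq:cert} into an algorithm. The first is to realize a bounded polynomial in several variables as an amplitude. The second is to accept $p$ with probability close to one. Amplitude amplification would multiply the number of queries and so lose the constant.

For the first obstacle, put $R_\psi=I-2|\psi\rangle\langle\psi|$ and $M_t=\sum_it_i\Pi_i$ for $t\in\mathbb C^n$. Define
\[
w_k(q;t)=\langle\psi|(R_\psi M_t)^k|\psi\rangle .
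\]
This depends on $\psi$ only through $q$. When all $|t_i|=1$, the operator $R_\psi M_t$ is a Grover iteration with complex phases and costs two queries. The next lemma says that these amplitudes generate every bounded polynomial, at the same degree and with only polynomial loss.

\begin{lemma}\label{lem:walk}
Every $h\in\cP_m$ is a finite sum $h(q)=\sum_j\gamma_j\,w_{k_j}(q;t^{(j)})$ with $k_j\le m$, $|t^{(j)}_i|=1$, and
\[
\sum_j|\gamma_j|\le4(2m+n)^{2n}\|h\| .
\]
\end{lemma}

For the second obstacle, we smooth the certificate without reducing its rate.

\begin{lemma}\label{lem:smooth}
Let $\cC\subseteq\Sigma$ be convex with nonempty interior, and let $0<d<\cE(p,\cC)$. There are $F_m\in\cP_m$, for infinitely many $m$, such that:
\begin{enumerate}
\item[(i)] $\|F_m\|\le1+o(1)$, and $F_m\to1$ on a fixed neighborhood of $p$ in $\Sigma$;
\item[(ii)] $\|F_m\|_\cC\le e^{-dm}$;
\item[(iii)] for each $J$ there is $C_J$ with $\min_{G\in\cP_k}\|F_m-G\|\le C_Jk^{-J}$ for all $m$ and all $k\ge1$.
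\end{enumerate}
\end{lemma}

By (iii), $F_m$ is a polynomial of very low degree plus a tiny remainder. The low-degree part is the expectation of a statistic of $s=o(m)$ samples. The remainder is small enough to absorb the loss in Lemma~\ref{lem:walk}. This gives a representation
\begin{equation}\label{eq:lcu}
F_m(q)=\sum_j\gamma_j\langle\psi^{\otimes s}|V_j|\psi^{\otimes s}\rangle,\qquad\gamma_j>0,\qquad\Lambda:=\sum_j\gamma_j=1+o(1).
\end{equation}
Each $V_j$ is either a known unitary or, up to a phase, at most $m$ Grover iterations on the first copy. Algorithm~\ref{alg:test} implements this sum.

\begin{algorithm}[ht]
\caption{Quantum Polynomial Test}\label{alg:test}
\begin{algorithmic}[1]
\Require An oracle $\cO$ and a representation \eqref{eq:lcu}.
\State Prepare $\sum_j\sqrt{\gamma_j/\Lambda}\,|j\rangle$. Prepare $|\psi\rangle^{\otimes s}$ with $s$ queries.
\State Apply $V_j$ conditioned on $j$, with $2m$ queries.
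\State Undo both preparations, with $s$ queries.
\State Accept if and only if every register is found in its initial state.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Testing]\label{thm:test}
Let $\cC\subseteq\Sigma$ be convex with nonempty interior, and let $0<d<\cE(p,\cC)$. For infinitely many $N$ there is an $N$-query test whose acceptance probability is a polynomial $\alpha_N(q)$ in the cell probabilities alone, with
\[
\alpha_N(p)\to1\qquad\text{and}\qquad\|\alpha_N\|_\cC\le e^{-dN}.
\]
\end{theorem}

A constraint on a mean defines a half-space. In that case the exponent is explicit.

\begin{theorem}[Half-spaces]\label{thm:half}
Let $z\in\R^n$ have $\min_iz_i<0$, and let $\cC_z=\{q\in\Sigma:\sum_iq_iz_i\le0\}$. For every $p\in\Sigma$,
\[
\cE(p,\cC_z)=\cI(p,z):=\int_0^{1/|\min_iz_i|}\sqrt{\frac1\lambda\Big(\sum_i\frac{p_iz_i}{1+\lambda z_i}\Big)_+}\;d\lambda .
\]
\end{theorem}

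\begin{remark}
The proof uses the $n-1$ roots $\lambda_k(q)$ of $\sum_iq_iz_i/(1+\lambda z_i)$ as coordinates on the simplex. In these coordinates $\cP_m$ has a basis of products $\prod_kf(\lambda_k)$ that is orthogonal both on $\Sigma$ and on $\cC_z$. This reduces the extremal problem to one complex variable.
\end{remark}

\section{Quantum Multi-armed Bandits with Heavy-tailed Rewards}\label{sec:mab}

A \emph{partition} $\pi$ divides $\mathcal X$ into intervals at finitely many rational interior points, with each such point assigned to the cell on its left. Let $\pi Q\in\Sigma$ be the vector of cell probabilities of $Q$. As with relative entropy, we pass to general distributions by taking a supremum over partitions.

\begin{definition}
For $P\in\cM$ and $\mu<\bar\mu$, let $\displaystyle\cD(P,\mu)=\sup_\pi\cE(\pi P,\pi\cM_\mu)$.
\end{definition}

\begin{lemma}\label{lem:D}
If $\mu(P)<\mu<\bar\mu$, then $0<\cD(P,\mu)<\infty$, and $\cD(P,\theta)\uparrow\cD(P,\mu)$ as $\theta\uparrow\mu$.
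\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
Consider a consistent policy and an instance with $\mu^*<\bar\mu$. For every suboptimal arm $a$ and every $d>\cD(P_a,\mu^*)$, we have $\Pr[T_a\le(\log T)/d]\to0$. Consequently,
\[
\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\cD(P_a,\mu^*)}.
\]
\end{theorem}

The best test for an arm depends on its unknown distribution, so the policy selects tests from a library. Test $j$ has a level $\theta_j$, a length $N_j$, an acceptance probability $\alpha_j(P)$, and a number $\ell_j>0$ such that $\alpha_j\le e^{-\ell_j}$ on $\cM_{\theta_j}$. The \emph{score} of one run is $\ell_j\mathbf 1\{\text{accept}\}-\log2$. The \emph{yield} is the expected score per query,
\[
y_j(P)=(\ell_j\alpha_j(P)-\log2)/N_j .
\]

Fix a partition and a rational level $\theta<\bar\mu$. The set $\pi\cM_\theta$ is convex with nonempty interior, so Theorem~\ref{thm:test} applies, with $\ell=dN$. The yields of the resulting tests lie in the separable space $C(\Sigma)$, and we keep a countable dense subfamily. Taking the union over partitions and levels gives a library $j=1,2,\dots$ with
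\begin{equation}\label{eq:library}
\sup\{y_j(P):\theta_j=\theta\}\ge\cD(P,\theta)\qquad\text{for all }P\in\cM\text{ and rational }\theta\in(\mu(P),\bar\mu).
\end{equation}

\begin{algorithm}[ht]
\caption{Heavy-QCertify}\label{alg:mab}
\begin{algorithmic}[1]
\Require The horizon $T$ and the library. Stop when $T$ rounds have been played.
\State Set $n_0\gets\max\{3,\lceil(\log T)^{1/3}\rceil\}$ and $\eta\gets1/\log n_0$. Call test $j$ \emph{active} if $j,N_j,\ell_j\le1/\eta$.
\Loop{} (each restart begins a new cycle with fresh data)
\State\label{l:pilot} On each arm $a$, take $n_0$ samples and run each active test $n_0$ times. Let $\hat\mu_a$ and $\hat y_{a,j}$ be the empirical means and yields.
\State Set $\hat\theta\gets\max_a\hat\mu_a-4\eta$. Call $a$ a \emph{leader} if $\hat\mu_a\ge\hat\theta+2\eta$.
\For{each arm $a$ that is not a leader}
\State Choose an active $j$ with $\theta_j\le\hat\theta$ maximizing $\hat y_{a,j}$. Restart if there is none or if $\hat y_{a,j}<2\eta$.
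\State\label{l:cert} Run test $j$ on $a$ exactly $\big\lceil\frac{\log T}{N_j(\hat y_{a,j}-\eta)}\big\rceil$ times. Restart if the total score is below $\log T$.
\EndFor
\State\label{l:exploit} Sample the leaders in turn. Restart as soon as some leader has at least $n_0$ new samples whose average is outside $[\hat\theta,\hat\theta+6\eta]$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound]\label{thm:upper}
Algorithm~\ref{alg:mab} is consistent. On every instance with $\mu^*<\bar\mu$,
\[
\lim_{T\to\infty}\frac{\mathcal R_T}{\log T}=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\cD(P_a,\mu^*)}.
\]
\end{theorem}

\begin{remark}
Each active test makes $O(\log\log T)$ queries, and the policy keeps no quantum memory between tests. Theorem~\ref{thm:lower} allows memory that lasts for the whole horizon and is shared between arms. Such memory therefore does not improve the leading constant.
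\end{remark}

\section{The Improvement over Classical Bandits}\label{sec:value}

\begin{theorem}[Value of the constant]\label{thm:value}
Let $P\in\cM$ and $\mu(P)<\mu<\bar\mu$.
\begin{enumerate}
\item[(a)] For the classes $\cS$ and $\cB$, put $g(\lambda)=\E_P\frac{\mu-X}{1+\lambda(\mu-X)}$. Then
\[
\cD(P,\mu)=\int_0^{1/(1-\mu)}\sqrt{g(\lambda)_+/\lambda}\;d\lambda .
\]
\item[(b)] For all three classes, $\cD\ge2\arcosh(e^{\KL/2})\ge\max\{\KL,2\sqrt{\KL}\}$ at $(P,\mu)$.
\item[(c)] For $\cH$ and fixed $P$ with $\E_P|X|^{1+v}<u$, we have $\cD(P,\mu(P)+\Delta)=\Theta(\Delta^{\frac{1+v}{2v}})$ as $\Delta\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of (a), the Honda--Takemura formula reads $\KL=\int_0^{1/(1-\mu)}g(\lambda)_+\,d\lambda$. The effect of quantum access is thus to replace the integrand $g$ by $\sqrt{g/\lambda}$. For a deterministic arm, the first inequality in (b) is then an equality.
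\end{remark}

We give three examples of part (a).

\medskip\noindent\textbf{Bernoulli rewards.} For an arm with mean $p$, the substitution $\lambda=\frac{\mu-x}{\mu(1-\mu)}$ gives
\[
\cD=\int_p^\mu\sqrt{\frac{x-p}{x(1-x)(\mu-x)}}\;dx .
\]

\noindent\textbf{Power-law losses.} Suppose that $P(X<-x)\sim cx^{-(1+v)}$ with $0<v<1$. Let $\mu=\mu(P)+\Delta$ and $Z=\mu-X$. As $\lambda,\Delta\to0$,
\[
g(\lambda)=\Delta-\lambda\,\E\frac{Z^2}{1+\lambda Z}=\Delta-(c'+o(1))\lambda^v,\qquad c'=c(1+v)\int_0^\infty\frac{y^{-v}\,dy}{1+y}=\frac{c(1+v)\pi}{\sin\pi v}.
\]
Since $g$ is decreasing, rescaling $\lambda$ by $(\Delta/c')^{1/v}$ yields
\[
\cD\sim\frac1v\,\mathrm B\Big(\frac1{2v},\frac32\Big)\Big(\frac{\Delta^{1+v}}{c'}\Big)^{\frac1{2v}},\qquad\text{whereas}\qquad\KL\sim\frac v{1+v}\Big(\frac{\Delta^{1+v}}{c'}\Big)^{\frac1v}.
\]
Here $\mathrm B$ is the Beta function. For finite variance $\sigma^2>0$, the same formulas hold with $v=1$ and $c'=\sigma^2$. An arm with a small gap then contributes about $(2\sigma/\pi)\log T$ to the regret, against $(2\sigma^2/\Delta)\log T$ classically.

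\medskip\noindent\textbf{Rare large losses.} Let $\mu=0$, and let $X=-b$ with probability $\epsilon$ and $X=0$ otherwise. Then
\[
\KL=\epsilon\log(1+b),\qquad\cD=2\sqrt\epsilon\,\arsinh\sqrt b\ge\sqrt\epsilon\,\log(1+b).
\]
Take $\log(1+b)=\epsilon^{-1/2}$. Asymptotically, a classical learner must play this arm $\epsilon^{-1/2}\log T$ times, while $\log T$ plays suffice for a quantum learner. So no function of the quantum constant $1/\cD$ that is bounded on $(0,1]$ can bound the classical constant $1/\KL$.

\section{Conclusions}

The quantity $\cD$ plays the role for quantum reward oracles that $\KL$ plays for samples. It gives the exact asymptotic regret for bounded and heavy-tailed rewards, and it is a one-dimensional integral when rewards are bounded above. We leave open a closed form for $\cH$, an efficient policy with finite-time guarantees, and the constant for linear bandits, where one test may involve several actions.

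\begin{thebibliography}{99}\small
\bibitem{AJG} S. Agrawal, S. Juneja and P. Glynn. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. \emph{ALT}, 2020.
\bibitem{AJK} S. Agrawal, S. Juneja and W. Koolen. Regret minimization in heavy-tailed bandits. \emph{COLT}, 2021.
\bibitem{Amb} A. Ambainis. Polynomial degree vs.\ quantum query complexity. \emph{J. Comput. Syst. Sci.}, 72, 2006.
\bibitem{ABP} S. Arunachalam, J. Bri\"et and C. Palazuelos. Quantum query algorithms are completely bounded forms. \emph{SIAM J. Comput.}, 48, 2019.
\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48, 2001.
\bibitem{Bel} A. Belovs. Quantum algorithms for classical probability distributions. \emph{ESA}, 2019.
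\bibitem{BG} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7, 1973.
\bibitem{BCL} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
\bibitem{BK} A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.}, 17, 1996.
\bibitem{CW} A. Childs and N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf. Comput.}, 12, 2012.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
\bibitem{GL} T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 35, 1997.
\bibitem{HT10} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.
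\bibitem{HT15} J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{JMLR}, 16, 2015.
\bibitem{Hu} J. Hu, W. Chen, S. Chakraborty and L. Chen. On regret bounds of quantum bandit algorithms. arXiv:2612.32696.
\bibitem{KO} R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
\bibitem{LLL} M. Liu, Z. Li and J. C. S. Lui. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.
\bibitem{MS} A. Mart\'inez-Finkelshtein and E. B. Saff. Asymptotic properties of Heine--Stieltjes and Van Vleck polynomials. \emph{J. Approx. Theory}, 118, 2002.
\bibitem{Mon} A. Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A}, 471, 2015.
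\bibitem{Ng} S. H. Ng. The single-copy quantum bandit is classical: an exact spectral collapse. arXiv:2609.40339.
\bibitem{SP} D. Slepian and H. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty I. \emph{Bell Syst. Tech. J.}, 40, 1961.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
\bibitem{Vol} H. Volkmer. Expansions in products of Heine--Stieltjes polynomials. \emph{Constr. Approx.}, 15, 1999.
\bibitem{Wan} Z. Wan, Z. Zhang, T. Li, J. Zhang and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. \emph{AAAI}, 2023.
\bibitem{Wil} D. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory}, 11, 1974.
\bibitem{WGAW} Y. Wu, C. Guan, V. Aggarwal and D. Wang. Quantum heavy-tailed bandits. arXiv:2301.09680.
\bibitem{WTW} Y. Wu, V. Y. F. Tan and X. Wang. Quantum heavy-tailed bandits: improved dimension dependence and lower bounds. arXiv:2612.43546.
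\end{thebibliography}

\appendix

\section{Useful Lemmas}

In the first two lemmas, $\cC\subset\R^k$ is bounded and convex with nonempty interior, and $A$ is a real polynomial of degree at most $m$. Put $\beta(\epsilon)=\arcosh\frac{1+\epsilon}{1-\epsilon}$, which tends to $0$ with $\epsilon$.

\begin{lemma}[Remez inequality \cite{BG}]\label{lem:remez}
If $S\subseteq\cC$ is measurable and $|S|\ge(1-\epsilon)|\cC|$ with $\epsilon<1$, then $\|A\|_\cC\le e^{m\beta(\epsilon^{1/k})}\|A\|_S$.
\end{lemma}

\begin{lemma}[Markov inequality \cite{Wil}]\label{lem:markov}
We have $\|\nabla A\|_\cC\le c_\cC m^2\|A\|_\cC$. In particular, $|A|\ge\|A\|_\cC/2$ at the points of $\cC$ within distance $1/(2c_\cC m^2)$ of a maximizer. Hence the supremum and $L^2$ norms of $A$ on $\cC$ agree up to a factor polynomial in $m$.
\end{lemma}

\begin{lemma}\label{lem:pot}
Let $f_m$ be monic of degree $m$, with zeros in a fixed real interval $[a,b]$. Suppose that the empirical distributions of the zeros converge weakly to $\sigma$, and let $U(\lambda)=\int\log|\lambda-t|\,d\sigma(t)$. Then:
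\begin{enumerate}
\item[(a)] $\limsup\frac1m\log|f_m(x_m)|\le U(x)$ whenever $x_m\to x$ in $\R$;
\item[(b)] $\liminf\frac1m\log\|f_m\|_I\ge\sup_IU$ for every compact interval $I$ of positive length.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y>0$ we have $\frac1m\log|f_m(x_m+iy)|\to U(x+iy)$, and $U(x+iy)\downarrow U(x)$ as $y\downarrow0$. Part (a) follows from $|f_m(x_m)|\le|f_m(x_m+iy)|$. Part (b) follows from Bernstein's bound $|f_m(\lambda)|\le\|f_m\|_Ie^{mG_I(\lambda)}$, where the Green function $G_I$ is continuous and vanishes on $I$.
\end{proof}

\section{Omitted Proofs of Section \ref{sec:test}}

\begin{proof}[\bf Proof of Lemma \ref{lem:walk}]
Call $\sum_j|\gamma_j|$ the \emph{mass} of a representation. For $|t_i|<1$ put
\[
\Omega(q;t)=\sum_iq_i\frac{1+t_i}{1-t_i},
\]
which has positive real part. Direct substitution shows that $(I-R_\psi M_t)(I-M_t)^{-1}\psi=\Omega\psi$. Also $\langle\psi|(I-M_t)^{-1}|\psi\rangle=(\Omega+1)/2$. Hence $\sum_{k\ge0}w_k=\langle\psi|(I-R_\psi M_t)^{-1}|\psi\rangle=(\Omega+1)/(2\Omega)$, that is,
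\[
\frac1{\Omega(q;t)}=1+2\sum_{k\ge1}w_k(q;t).
\]
Let $c_\nu(q)$ be the coefficient of $t^\nu$ in $1/\Omega$. The function $w_k$ is a homogeneous polynomial of degree $k$ in $t$. For $|\nu|\le m$, averaging $t^{-\nu}w_{|\nu|}$ over all $n$-tuples of $(m+1)$-th roots of unity extracts its coefficient of $t^\nu$. So $c_\nu$ has a representation of mass at most $2$.

The Laguerre functions $\phi_\nu(x)=\prod_iL_{\nu_i}(x_i)e^{-x_i/2}$ are orthonormal in $L^2(\R_+^n)$. Their generating function \cite[\S5.1]{Sz} is
\[
\sum_\nu t^\nu\phi_\nu(x)=\prod_i\frac1{1-t_i}\exp\Big(-\frac{x_i}2\cdot\frac{1+t_i}{1-t_i}\Big).
\]
Put $b_\nu(q)=\int_0^\infty\phi_\nu(rq)\,dr$. Set $x=rq$ and integrate over $r$. By Cauchy's formula and Fubini's theorem this can be done coefficient by coefficient, and it gives
\[
\sum_\nu t^\nu b_\nu(q)=\frac2{\Omega(q;t)\prod_i(1-t_i)}.
\]
Thus $b_\nu=2\sum_{\nu'\le\nu}c_{\nu'}$. For $|\nu|\le m$ this has mass at most $4(m+1)^n$.

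Using $\sum_iq_i=1$, write $h$ as a homogeneous polynomial of degree $m$. With $|x|=\sum_ix_i$, define
\[
H(x)=\frac{h(x)\,e^{-|x|/2}}{2^{m+1}m!},\qquad\text{so that}\qquad\int_0^\infty H(rq)\,dr=h(q).
\]
The function $H$ lies in the span of $\{\phi_\nu:|\nu|\le m\}$. If $H=\sum\hat H_\nu\phi_\nu$, then $h=\sum\hat H_\nu b_\nu$. Since $|h(x)|\le\|h\|\,|x|^m$ on $\R_+^n$,
\[
\sum_\nu\hat H_\nu^2=\int H^2\le\|h\|^2\frac{(2m+n-1)!}{(n-1)!\,4^{m+1}(m!)^2}\le(2m+n)^n\|h\|^2 .
\]
There are at most $(m+1)^n$ terms, so $\sum|\hat H_\nu|\le(2m+n)^n\|h\|$. Multiplying by the mass bound for $b_\nu$ finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:smooth}]
Choose $\epsilon>0$ and rates with $(1+\epsilon)d<d_1<d_2<\cE(p,\cC)$. Let $A_r\in\cP_r$ certify $d_2$. Let $\cC^+$ be the set of points of $\Sigma$ within distance $\delta$ of $\cC$. It is convex, and $|\cC|/|\cC^+|\to1$ as $\delta\to0$. By Lemma~\ref{lem:remez} we can fix $\delta>0$ so that $\|A_r\|_{\cC^+}\le e^{-d_1r}$. Define
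\[
f_r(q)=A_r(q)^2\big(1-\|q-p\|_2^2/4\big)^{\lceil\epsilon r\rceil},\qquad m=2r+2\lceil\epsilon r\rceil .
\]
Then $f_r\in\cP_m$ is nonnegative and $f_r(p)\ge e^{-o(r)}$. Outside any fixed neighborhood of $p$, it is exponentially small in $r$.

For $x$ on the unit sphere of $\R^n$, write $x^2=(x_1^2,\dots,x_n^2)\in\Sigma$. Let $Z_r=\int f_r(y^2)\,dy$, with the uniform measure on the sphere. Lemma~\ref{lem:markov} gives $Z_r\ge\|f_r\|/\mathrm{poly}(m)\ge e^{-o(r)}$. The probability densities $f_r(y^2)/Z_r$ are invariant under sign changes of the coordinates. They therefore converge weakly to the uniform distribution on the finite set $Y=\{y:y^2=p\}$.

Fix a smooth $\kappa:[-1,1]\to[0,1]$ that equals $1$ near $1$. Take its support so close to $1$ that the caps $\{x:\kappa(\langle x,y\rangle)\ne0\}$, $y\in Y$, are disjoint, and that $\kappa(\langle x,y\rangle)\ne0$ implies $\|x^2-y^2\|_2\le\delta$. Put
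\[
\tilde F(x)=\frac{|Y|}{Z_r}\int\kappa(\langle x,y\rangle)f_r(y^2)\,dy .
\]
By the Funk--Hecke formula, this convolution preserves each space of spherical harmonics. So $\tilde F$ is a polynomial of degree at most $2m$. It is also invariant under sign changes, so $\tilde F(x)=F_m(x^2)$ for some $F_m\in\cP_m$.

By weak convergence and equicontinuity, $\tilde F(x)\to\sum_{y\in Y}\kappa(\langle x,y\rangle)$ uniformly. This proves (i). If $x^2\in\cC$, then $0\le\tilde F(x)\le|Y|e^{-2d_1r}/Z_r\le e^{-dm}$ for large $r$, which is (ii). For (iii), Jackson's theorem gives a polynomial of degree $k$ within $O(k^{-J})$ of $\kappa$. Substituting it for $\kappa$ changes $\tilde F$ by $O(k^{-J})$, uniformly in $r$, and produces a sign-invariant polynomial of degree at most $k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:test}]
Take $F_m$ from Lemma~\ref{lem:smooth} at a rate $d'\in(d,\cE(p,\cC))$. Let $k=\lfloor m^{1/10}\rfloor$ and $s=\lceil\sqrt m\rceil$. By (iii) with $J=30n$, we can write $F_m=G+h$ with $G\in\cP_k$, $h\in\cP_m$ and $\|h\|=O(m^{-3n})$. Lemma~\ref{lem:walk} represents $h$ with mass $o(1)$.

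Let $\hat q$ be the vector of empirical cell frequencies of $s$ samples from $q$, and let $(B\varphi)(q)=\E\varphi(\hat q)$. The operator $B$ maps $\cP_k$ into itself, because multinomial moments of order at most $k$ have degree at most $k$ in $q$. For $\varphi\in\cP_k$, Lemma~\ref{lem:markov} and $\E\|\hat q-q\|_2\le s^{-1/2}$ give
\[
\|B\varphi-\varphi\|\le c_\Sigma k^2s^{-1/2}\|\varphi\|=o(1)\|\varphi\| .
\]
So $B$ is invertible on $\cP_k$, and $G=B\varphi$ with $\|\varphi\|\le(1+o(1))\|G\|\le1+o(1)$.

Regard $\varphi(\hat q)$ as a diagonal operator on $s$ reward registers. Then $G(q)=\langle\psi^{\otimes s}|\varphi(\hat q)|\psi^{\otimes s}\rangle$. This operator is $\|\varphi\|$ times the average of the two known unitaries $\exp(\pm i\arccos(\varphi(\hat q)/\|\varphi\|))$. Adding the representation of $h$ and absorbing phases into the $V_j$ gives \eqref{eq:lcu} with $\Lambda\le1+o(1)$. Also $\Lambda\ge|F_m(p)|\to1$.

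Step 2 of Algorithm~\ref{alg:test} uses $m$ slots. Each slot applies a known unitary conditioned on $j$, then $\cO^\dagger$, then either $I-2|0\rangle\langle0|$ or $I$ according to $j$, and then $\cO$. No query is controlled, and the total number of queries is $N=2m+2s$. The accepting amplitude is exactly $F_m(q)/\Lambda$, so $\alpha_N=F_m^2/\Lambda^2$. Hence $\alpha_N(p)\to1$, and $\|\alpha_N\|_\cC\le(1+o(1))e^{-2d'm}\le e^{-dN}$ for large $m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:half}]
\emph{Step 0: reductions.} If $\sum_ip_iz_i\le0$, both sides are zero. The function $\cI$ is continuous by dominated convergence, and $\cE(p,\cC_z)$ is nondecreasing in each $z_i$. So it suffices to treat distinct nonzero $z_i$.

It also suffices to treat interior $p$. Indeed, let $p$ be arbitrary and $0<d<\cE(p,\cC_z)$. Lemma~\ref{lem:smooth} shows that $\cE(p',\cC_z)\ge d$ for all $p'$ near $p$, so the interior case gives $d\le\cI(p,z)$. Conversely, fix an interior point $e$ of $\cC_z$. The affine map $q\mapsto(1-\epsilon)q+\epsilon e$ sends $\Sigma$ and $\cC_z$ into themselves, and sends $p$ to an interior point $p_\epsilon$. Composing certificates with it gives $\cE(p,\cC_z)\ge\cI(p_\epsilon,z)$, and we let $\epsilon\to0$.

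From now on $p$ is interior and $\sum_ip_iz_i>0$.

\medskip\noindent\emph{Step 1: coordinates.} Let $a_i=-1/z_i$, labeled so that $a_1<\dots<a_n$, and let $I_k=[a_k,a_{k+1}]$. For $q\in\Sigma$,
\[
g_q(\lambda):=\sum_i\frac{q_iz_i}{1+\lambda z_i}=\sum_i\frac{q_i}{\lambda-a_i}=\frac{\prod_{k=1}^{n-1}(\lambda-\lambda_k(q))}{\prod_{i=1}^n(\lambda-a_i)} .
\]
The residues $q_i$ are nonnegative exactly when the roots interlace the poles. Hence $q\mapsto(\lambda_k(q))_k$ is a bijection from $\Sigma$ to $I_1\times\dots\times I_{n-1}$. The vector $q$ is an invertible affine function of the elementary symmetric polynomials of the roots. Lebesgue measure on $\Sigma$ therefore becomes a constant multiple of $\prod_{k<l}(\lambda_l-\lambda_k)\,d\lambda$.

The $z_i$ take both signs, so one interval $I_\star$ contains $0$ in its interior. Its right endpoint is $1/|\min_iz_i|$. The number $g_q(0)=\sum_iq_iz_i$ has the sign of $\lambda_\star(q)$. Thus
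\[
\cC_z=\{q:\lambda_\star(q)\in J_0\},\qquad J_0=[a_\star,0].
\]
For a monic polynomial $f$ of degree $m$ with real zeros $t_j$, define $A_f(q)=\prod_kf(\lambda_k(q))$. This is the product of the $m$ affine functions $\prod_k(\lambda_k(q)-t_j)$ of $q$, so $A_f\in\cP_m$. Moreover,
\begin{equation}\label{eq:prod}
\|A_f\|=\prod_k\|f\|_{I_k},\qquad\|A_f\|_{\cC_z}=\|f\|_{J_0}\prod_{k\ne\star}\|f\|_{I_k}.
\end{equation}
Write $g=g_p$, $\xi_k=\lambda_k(p)$ and $\cI=\cI(p,z)$. On the interior of $I_k$, the function $g$ is positive to the left of $\xi_k$ and negative to the right. In particular $\xi_\star>0$ and $\cI=\int_0^{\xi_\star}\sqrt{g(\lambda)/\lambda}\,d\lambda$.

\medskip\noindent\emph{Step 2: $\cE\ge\cI$.} In the upper half-plane, both $g(\lambda)$ and $1/\lambda$ have argument in $(-\pi,0)$. So does their geometric mean $C(\lambda)=\sqrt{g(\lambda)/\lambda}$. Also $\lambda C(\lambda)\to1$ at infinity. Hence $C(\lambda)=\int\frac{d\rho(t)}{\lambda-t}$ for a probability measure $\rho$.

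The function $C$ extends continuously to $\R$, apart from finitely many inverse square-root singularities. By Stieltjes inversion, $\rho$ has density $\frac1\pi\sqrt{(-g(t)/t)_+}$. Its support is $J=J_0\cup J_1\cup\dots\cup J_{n-1}$, where
\[
J_k=[a_k,\xi_k]\quad(1\le k<\star),\qquad J_k=[\xi_k,a_{k+1}]\quad(k\ge\star).
\]
The potential $U^*(\lambda)=\int\log|\lambda-t|\,d\rho(t)$ is continuous, and its derivative along $\R$ is $\operatorname{Re}C$. This derivative is zero inside $J$, positive where $g$ and $\lambda$ are both positive, and negative where both are negative. Consequently,
\begin{equation}\label{eq:Ustar}
U^*\le U^*(\xi_k)\text{ on }I_k,\qquad U^*=U^*(\xi_k)\text{ on }J_k\quad(k\ge1),\qquad U^*=U^*(\xi_\star)-\cI\text{ on }J_0 .
\end{equation}

Let $f_m$ have as its zeros the first $m$ terms of an i.i.d.\ sequence from $\rho$. Almost surely, $\frac1m\log|f_m(\xi_k)|\to U^*(\xi_k)$ for every $k$, and the zero distributions converge to $\rho$. By Lemma~\ref{lem:pot}(a) and continuity of $U^*$, we have $\frac1m\log|f_m|\le U^*+o(1)$ uniformly on $[a_1,a_n]$. By \eqref{eq:prod} and \eqref{eq:Ustar}, the polynomials $A_{f_m}/\|A_{f_m}\|$ certify every rate below $\cI$.

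\medskip\noindent\emph{Step 3: a doubly orthogonal basis.} Let $\omega(\lambda)=\lambda\prod_i(\lambda-a_i)$. Its consecutive zeros bound $n$ intervals, which we call \emph{basic}. Distribute $m$ points among these intervals in any of the $\binom{m+n-1}{n-1}$ possible ways, and position them to maximize
\[
\prod_{i<j}(t_i-t_j)^2\prod_i|\omega(t_i)| .
\]
At a maximum the points are distinct and interior. For $f=\prod_i(\lambda-t_i)$, stationarity says that $\omega f''+\omega'f'$ vanishes at every $t_i$. Thus
\[
(\omega f')'=Vf
\]
for a polynomial $V$ of degree $n-1$ with leading coefficient $m(m+n)$. This is Stieltjes' construction. It gives $\binom{m+n-1}{n-1}=\dim\cP_m$ distinct monic polynomials $f$.

Let $f\ne\tilde f$ be two of them. Then
\[
\big(\omega(f'\tilde f-f\tilde f')\big)'=(V-\tilde V)f\tilde f .
\]
If $V=\tilde V$, then $\omega(f'\tilde f-f\tilde f')$ is constant and hence zero, which forces $f=\tilde f$. So $V-\tilde V$ is a nonzero polynomial of degree at most $n-2$. The identity also gives $\int_S(V-\tilde V)f\tilde f=0$ for every basic interval $S$. For any basic intervals $S_1,\dots,S_{n-1}$, the Vandermonde formula now gives
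\[
\int_{S_1\times\dots\times S_{n-1}}\prod_{k<l}(\lambda_l-\lambda_k)\prod_k(f\tilde f)(\lambda_k)\,d\lambda=\det\Big(\int_{S_k}t^{j-1}f(t)\tilde f(t)\,dt\Big)_{k,j=1}^{n-1}=0,
\]
because the coefficient vector of $V-\tilde V$ is in the kernel of this matrix. In the coordinates of Step 1, both $\cC_z$ and the closure of its complement are such boxes. Therefore the $A_f$ are orthogonal both in $L^2(\cC_z)$ and in $L^2(\Sigma)$. By the dimension count, they form a basis of $\cP_m$.

\medskip\noindent\emph{Step 4: $\cE\le\cI$.} Suppose that $A_m$ certify a rate $d>\cI$. Expand $A_m$ in the basis of Step 3. On each of $\Sigma$ and $\cC_z$, every term has $L^2$ norm at most that of $A_m$. By Lemma~\ref{lem:markov}, the same holds for supremum norms up to a factor $\mathrm{poly}(m)$. At least one term has absolute value at least $|A_m(p)|/\dim\cP_m$ at $p$. Let this term be a multiple of $A_{f_m}$. By \eqref{eq:prod},
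\[
\|f_m\|_{I_k}\le e^{o(m)}|f_m(\xi_k)|\quad\text{for all }k,\qquad\|f_m\|_{J_0}\le e^{-dm+o(m)}|f_m(\xi_\star)| .
\]
Pass to a subsequence on which the zero distributions converge, and let $U$ be the limiting potential. Lemma~\ref{lem:pot} gives
\[
U\le U(\xi_k)\text{ on }I_k,\qquad U\le U(\xi_\star)-d\text{ on }J_0 .
\]
In particular, each $U(\xi_k)$ is finite.

Let $W=U-U^*$. Both measures have compact support and mass one, so $W$ extends harmonically to infinity. It is upper semicontinuous on the Riemann sphere and subharmonic on the connected complement of $J$. Its maximum $M$ is therefore attained on $J$. By \eqref{eq:Ustar},
\[
W\le W(\xi_k)\text{ on }J_k\quad(k\ge1),\qquad W\le W(\xi_\star)-(d-\cI)\text{ on }J_0 .
\]
Hence $M=W(\xi_k)$ for some $k\ge1$, and $W<M$ near $J_0$. The maximum principle gives $W<M$ everywhere off $J$.

The point $\xi_k$ is an endpoint of $J_k$. A branch of $\zeta=\sqrt{\pm(\lambda-\xi_k)}$ maps a small disc around $\xi_k$, slit along $J_k$, onto an upper half-disc. There $M-W$ is positive and superharmonic. Comparison with a Green function of the half-disc gives $M-W\ge c\,\im\zeta$ near $\zeta=0$, for some $c>0$. So the average of $W$ on a small circle $|\lambda-\xi_k|=r$ is at most $M-c'\sqrt r$, with $c'>0$.

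On the other hand, $C$ is bounded near $\xi_k$, so $U^*$ is Lipschitz there. The average of $U=W+U^*$ on the circle is thus at most $U(\xi_k)-c'\sqrt r+O(r)$. For small $r$ this contradicts the subharmonicity of $U$.
\end{proof}

\section{Omitted Proofs of Section \ref{sec:mab}}

For a level $\mu\in(\mu(P),\bar\mu)$, let $Q^\circ$ denote the point mass at a fixed point of $(\mu,\bar\mu)$. It belongs to $\cM_\mu$, and in the class $\cH$ it satisfies the moment constraint strictly.

\begin{proof}[\bf Proof of Lemma \ref{lem:D}]
For positivity, clip rewards to $[-b,b]$ with $b\ge1$. This lowers the mean of any $Q\in\cH$ by at most $ub^{-v}$, and does not lower it in the other classes. It changes the mean of $P$ by $o(1)$ as $b\to\infty$. Approximating the clipped reward by a step function gives a partition for which a linear function strictly separates $\pi P$ from the closure of $\pi\cM_\mu$. Powers of $1-\|q-\pi P\|_2^2/4$ then certify a positive rate.

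For finiteness, there is $\epsilon<1$ such that $(1-t)P+tQ^\circ\in\cM_\mu$ for $t\in[\epsilon,1]$. Applying Lemma~\ref{lem:remez} on this segment bounds every certified rate by $\beta(\epsilon)$, for every partition.

Finally, $\cD$ is nondecreasing in the level. Fix $\epsilon>0$. If $\theta<\mu$ is close enough to $\mu$, then $(1-t)Q+tQ^\circ\in\cM_\mu$ for all $Q\in\cM_\theta$ and $t\in[\epsilon,1]$. Lemma~\ref{lem:remez} on these segments gives $\cD(P,\theta)\ge\cD(P,\mu)-\beta(\epsilon)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Write $P=P_a$ and $m=\lfloor(\log T)/d\rfloor$, and take $Q^\circ$ for the level $\mu^*$. Suppose that $\Pr[T_a\le m]\ge c>0$ for infinitely many $T$, and restrict to these $T$. Fix $\epsilon\in(0,1)$. We show that $\cD(P,\mu^*)\ge(1-\epsilon)d-\beta(\epsilon)$, which is a contradiction for small $\epsilon$.

\medskip\noindent\emph{Step 1: a simplex of distributions through $P$.} Divide $\mathcal X\cap(-b,b]$ into cells $B_1,\dots,B_n$ of length at most $\delta$. Call the rest of $\mathcal X$ the tail, and let $\tau<1$ be its probability under $P$. Let $\nu_i=P(\cdot\mid B_i)$, or a point mass in $B_i$ if $P(B_i)=0$. For $q\in\Sigma_n$ and a distribution $Q$, define
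\[
P^q=(1-\tau)\sum_iq_i\nu_i+P(\,\cdot\cap\text{tail}),\qquad p_i=\frac{P(B_i)}{1-\tau},\qquad\Phi(Q)_i=Q(B_i)+Q(\text{tail})\,p_i .
\]
Then $P^p=P$ and $\Phi(P)=p$. The map $\Phi$ takes values in $\Sigma_n$. It is an affine function of $\pi Q$, where $\pi$ consists of the $B_i$ and the tail intervals.

Let $b\to\infty$ and $b\delta\to0$. Uniformly over $Q\in\cM_{\mu^*}$,
\begin{equation}\label{eq:round}
\mu(P^{\Phi(Q)})\ge\mu(Q)-o(1),\qquad\text{and in }\cH\text{ also}\quad\E_{P^{\Phi(Q)}}|X|^{1+v}\le\E_Q|X|^{1+v}+o(1).
\end{equation}
To see this, note that moving mass within a cell changes $x$ by at most $\delta$ and $|x|^{1+v}$ by at most $2b^v\delta$. The tail of the fixed distribution $P$ contributes $o(1)$. In $\cH$, the tail of $Q$ has probability at most $ub^{-1-v}$ and first absolute moment at most $ub^{-v}$. In the other classes there is no upper tail, so relocating the tail of $Q$ can only raise the mean.

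Let $\cC'=\{q:P^q\in\cM_{\mu^*}\}$, a convex set. Mixtures with weight at least $\epsilon$ on $Q^\circ$ satisfy the constraints with a uniform margin. By \eqref{eq:round} we can therefore fix $b$ and $\delta$ so that $\cC'$ has nonempty interior and
\begin{equation}\label{eq:segment}
\Phi\big((1-t)Q+tQ^\circ\big)\in\cC'\qquad\text{for all }Q\in\cM_{\mu^*},\ t\in[\epsilon,1].
\end{equation}

\noindent\emph{Step 2: oracles of degree one.} Decompose the given oracle state as
\[
\cO_a|0\rangle=\sqrt{1-\tau}\sum_i\sqrt{p_i}\,\psi_i+\psi_{\rm tail},
\]
where $\psi_i$ is a unit vector with reward distribution $\nu_i$. If $p_i=0$, choose any such vector. All these vectors are orthogonal, since their rewards lie in disjoint sets.

Let $\Gamma_i=\mathsf Z^{\otimes(i-1)}\otimes\mathsf X\otimes I^{\otimes(n-i)}$, where $\mathsf X$ and $\mathsf Z$ are Pauli matrices. These operators anticommute. So $\Gamma(x)=\sum_ix_i\Gamma_i$ is Hermitian and squares to $I$ for every real unit vector $x$. With $e$ the all-zero basis state, the vectors $\Gamma_ie$ are orthonormal. Identify $\mathbb C^{2^n}$ with a subspace of the oracle's Hilbert space that is orthogonal to $\psi_{\rm tail}$, in such a way that $\Gamma_ie=\psi_i$. Define
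\[
\cO(x)=\big(\Gamma(x)\Gamma(\sqrt p)\oplus I\big)\,\cO_a .
\]
This unitary is affine in $x$ and satisfies $\cO(\sqrt p)=\cO_a$. It maps $|0\rangle$ to $\sqrt{1-\tau}\sum_ix_i\psi_i+\psi_{\rm tail}$, so it is an oracle for $P^{x^2}$.

\medskip\noindent\emph{Step 3: a certificate.} Run the policy with $\cO(x)$ in place of $\cO_a$. The probability of a given sequence of arms is the trace of a composition of linear maps applied to the initial density operator. The variable $x$ enters only in rounds that use arm $a$, each time through conjugation by an operator affine in $x$. Hence $\Pr_x[T_a\le m]$ is a polynomial of degree at most $2m$ on the sphere. Its average over the $2^n$ sign changes equals $A_T(x^2)$ for some $A_T\in\cP_m$. We have $0\le A_T\le1$ and $A_T(p)\ge2^{-n}c$.

If $x^2\in\cC'$, then $a$ is the only optimal arm, and the regret is at least
\[
(\mu(P^{x^2})-\mu^*)\,(T-m)\,{\Pr}_x[T_a\le m].
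\]
By consistency, each $q\in\cC'$ satisfies $A_T(q)\le T^{-(1-\epsilon)}\le e^{-(1-\epsilon)dm}$ for all large $T$. The set on which this inequality holds therefore has relative volume tending to one in $\cC'$. Lemma~\ref{lem:remez} gives $\|A_T\|_{\cC'}\le e^{-(1-\epsilon)dm+o(m)}$. Applying that lemma again on the segments in \eqref{eq:segment}, we obtain
\[
\sup_{Q\in\cM_{\mu^*}}A_T(\Phi(Q))\le e^{-((1-\epsilon)d-\beta(\epsilon))m+o(m)} .
\]
The polynomials $A_T\circ\Phi$ show that $\cE(\pi P,\pi\cM_{\mu^*})\ge(1-\epsilon)d-\beta(\epsilon)$, as claimed.

It follows that $\E T_a\ge(1-o(1))(\log T)/d$ for every $d>\cD(P_a,\mu^*)$. Summing over the arms gives the regret bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Fix an instance that has a suboptimal arm, and let $\Delta_{\min}$ be its smallest positive gap. Constants below may depend on the instance. Fix a rational $\theta\in(\mu^*-\Delta_{\min},\mu^*)$. For each suboptimal $a$, fix $0<d_a<\cD(P_a,\theta)$. By \eqref{eq:library}, some test of level $\theta$ has yield above $d_a$ on $P_a$, and it is active for all large $T$.

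We analyze one cycle, ignoring the horizon except that line~\ref{l:exploit} is cut off after $T$ rounds. Cycles are then independent and identically distributed.

\medskip\noindent\emph{The good event.} Let $\mathcal G$ be the event that the following hold.
\begin{itemize}
\item Every empirical mean in lines~\ref{l:pilot} and~\ref{l:exploit} that uses at least $n_0$ samples is within $\eta$ of the true mean.
\item Every empirical yield in lines~\ref{l:pilot} and~\ref{l:cert} is within $\eta/2$ of the true yield.
\end{itemize}
For some $v'\in(0,1]$, all arms have a finite moment of order $1+v'$. Sample averages form a reversed martingale. Doob's inequality and the von Bahr--Esseen inequality \cite{vBE} therefore give
\[
\Pr\Big[\sup_{k\ge n_0}|\bar X_k-\E X|>\eta\Big]\le2\,\E|X-\E X|^{1+v'}\,\eta^{-1-v'}n_0^{-v'} .
\]
Line~\ref{l:cert} makes at least $(\log T)/\ell_j\ge\eta\log T\ge n_0$ runs. The score per query of an active test ranges over an interval of length at most $1/\eta$. By Hoeffding's inequality, each empirical yield violates its condition with probability at most $2e^{-n_0\eta^4/2}$. Altogether $\Pr[\mathcal G^c]=o(\eta)$.

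On $\mathcal G$, for large $T$, we have $\theta<\mu^*-5\eta\le\hat\theta\le\mu^*-3\eta$, and the leaders are exactly the optimal arms. The test chosen for a suboptimal arm $a$ has $\hat y_{a,j}\ge d_a-\eta/2\ge2\eta$. Its empirical yield in line~\ref{l:cert} is at least $\hat y_{a,j}-\eta$, so its total score is at least $\log T$. The averages in line~\ref{l:exploit} stay in $[\mu^*-\eta,\mu^*+\eta]\subseteq[\hat\theta,\hat\theta+6\eta]$. Thus no restart occurs on $\mathcal G$, and the expected number of cycles is $1+o(1)$.

\medskip\noindent\emph{Plays of a suboptimal arm $a$ in one cycle.} Line~\ref{l:pilot} uses at most $n_0(1+\eta^{-2})=o(\log T)$ plays. Line~\ref{l:cert} uses at most $(\log T)/(d_a-2\eta)+1/\eta$ plays on $\mathcal G$, and never more than $(1+\log T)/\eta$. Its expected cost is thus at most $(1+o(1))(\log T)/d_a$. Line~\ref{l:exploit} plays $a$ only if $a$ is a leader. There are two cases.

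First, suppose that $\hat\theta<\mu^*$ and no optimal arm is a leader. To reach line~\ref{l:exploit}, a fixed optimal arm must score at least $\log T$ on a test of level $\theta_j<\mu^*$. That arm lies in $\cM_{\theta_j}$, so each run satisfies
\[
\E e^{\text{score}}\le(\alpha_je^{\ell_j}+1)/2\le1 .
\]
The number of runs is fixed given the data from line~\ref{l:pilot}. By Markov's inequality, the total score reaches $\log T$ with probability at most $1/T$. This case contributes at most one expected play.

Second, suppose that $\hat\theta\ge\mu^*$ or that some optimal arm is a leader. Let $\delta=\Delta_{\min}/3$, and take $T$ so large that $6\eta\le\delta$. Then some leader has a mean $\mu'$ at distance at least $\delta$ from $[\hat\theta,\hat\theta+6\eta]$. Suppose it lies above the interval; the other side is symmetric. A restart occurs no later than the $n_0$-th time that the random walk $\sum_i(X_i-\mu'+\delta)$, formed from the samples of that leader, sets a new strict maximum. The walk has positive drift, so its ladder epochs have finite mean. This case contributes $O(n_0)=o(\log T)$ expected plays.

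\medskip
Summing over cycles gives $\E T_a\le(1+o(1))(\log T)/d_a$. This holds even if $\mu^*=\bar\mu$, so the policy is consistent. If $\mu^*<\bar\mu$, let $d_a\uparrow\cD(P_a,\theta)$ and then $\theta\uparrow\mu^*$. Lemma~\ref{lem:D} gives the stated upper bound, and Theorem~\ref{thm:lower} gives equality.
\end{proof}

\section{Omitted Proofs of Section \ref{sec:value}}

\begin{proof}[\bf Proof of Theorem \ref{thm:value}]
(a) Let the cells of $\pi$ have right endpoints $x_1<\dots<x_n=1$. Then $\pi\cM_\mu=\{q:\sum_iq_ix_i>\mu\}$, whose closure is $\cC_z$ with $z_i=\mu-x_i$. By Theorem~\ref{thm:half}, $\cE(\pi P,\pi\cM_\mu)$ equals the stated integral with $X$ rounded up to the right endpoint of its cell. Since $z/(1+\lambda z)$ increases with $z$, rounding up can only decrease the integral. Along nested partitions whose cut points become dense in $\mathcal X$, the rounded rewards decrease to $X$. Monotone convergence gives the formula.

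\medskip
(b) The dual formulas of \cite{HT10,HT15,AJG,AJK} state that
\[
\KL(P,\mu)=\max\E_P\log(1+z(X)).
\]
The maximum is over the functions $z(x)=\lambda_1(\mu-x)+\lambda_2(|x|^{1+v}-u)$ with $\lambda_1,\lambda_2\ge0$ and $z\ge-1$ on $\mathcal X$, where $\lambda_2=0$ for $\cS$ and $\cB$. We only use the inequality ``$\le$''. For $\cS$ it needs no tail condition: at the maximizer, the measure $P/(1+z)$, completed by an atom at $1$, is a distribution with mean $\mu$, and we can mix it with an arbitrarily small amount of $Q^\circ$.

Fix a maximizer $z$. Every $Q\in\cM_\mu$ has $\E_Qz\le0$. This remains true if $z$ is replaced on each cell by its infimum over that cell. Theorem~\ref{thm:half} and monotone convergence, as in (a), give
\[
\cD(P,\mu)\ge\int_0^1\sqrt{G'(\lambda)/\lambda}\;d\lambda,\qquad G(\lambda)=\E_P\log(1+\lambda z(X)).
\]
Here $G'\ge0$, because $G$ is concave on $[0,1]$ and is maximized at $1$. By Jensen's inequality,
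\[
\lambda G'(\lambda)=1-\E_P\frac1{1+\lambda z(X)}\le1-e^{-G(\lambda)} .
\]
Hence $\sqrt{G'/\lambda}\ge G'/\sqrt{1-e^{-G}}$, and
\[
\cD\ge\int_0^{\KL}\frac{dy}{\sqrt{1-e^{-y}}}=2\arcosh(e^{\KL/2}).
\]
The second inequality follows from $1-e^{-y}\le\min\{1,y\}$.

\medskip
(c) Let $\mu=\mu(P)+\Delta$ and $Q\in\cM_\mu$. Put $H^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\le\mathrm{KL}(P\|Q)$. Truncating at $b$ and applying Cauchy--Schwarz gives
\[
\Delta\le2\sqrt{ub^{1-v}}\,H+2ub^{-v}.
\]
With $b=(4u/\Delta)^{1/v}$, this yields $H=\Omega(\Delta^{\frac{1+v}{2v}})$. The lower bound now follows from (b).

For the upper bound, let $t_0=C\Delta^{(1+v)/v}$ and $b=\mu(P)+2\Delta/t_0$. Let $Q_t=(1-t)P+t\delta_b$. As $\Delta\to0$, we have $t_0|b|^{1+v}\to2^{1+v}C^{-v}$. So for a large constant $C$ and all small $\Delta$, we have $Q_t\in\cM_\mu$ for $t\in[t_0,4t_0]$.

Suppose that $A_m$ certify a rate $d$ for some partition $\pi$. The function $h_m(\phi)=A_m(\pi Q_{\sin^2\phi})$ is a trigonometric polynomial of degree at most $2m$. It is bounded by $1$ on $\R$, and by $e^{-dm}$ on $[\phi_0,2\phi_0]$, where $\sin^2\phi_0=t_0$. The Poisson inequality in each half-plane gives
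\[
\frac1m\log|h_m(\phi)|\le2|\im\phi|-\frac d\pi\int_{\phi_0}^{2\phi_0}\frac{|\im\phi|}{|\phi-x|^2}\,dx .
\]
As $\phi\to0$, the right side is $|\im\phi|\,(2-d/(2\pi\phi_0)+o(1))$. If $d>4\pi\phi_0$, its average over a small circle around $0$ is a negative number independent of $m$. By subharmonicity, this contradicts $|h_m(0)|\ge e^{-o(m)}$. Hence $\cD(P,\mu)\le4\pi\phi_0=O(\Delta^{\frac{1+v}{2v}})$.
\end{proof}

\end{document}
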